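# Relative-Error Order Reduction for Low-Rank Tensor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathrm{err}_k(A)$ be the Frobenius distance from a tensor $A$ of order $n$ to the tensors of rank at most $k$. We show that, up to a factor $1+\varepsilon$, this distance is that of a tensor whose order does not depend on $n$. Assign the $n$ modes at random to $q=\mathrm{poly}(k/\varepsilon)$ groups, and treat each group as one mode. Our **main result** is that, with probability at least $1-\varepsilon$, every $D$ having rank at most $k$ in this coarser sense satisfies

$$\mathrm{err}_k(A)^2+\mathrm{err}_k(D)^2\le(1+\varepsilon)\,\|A-D\|^2 .$$

There is no additive term, and nothing is assumed about $A$ or about the conditioning of its approximations. Consequently, a linear sketch of $\mathrm{poly}(k/\varepsilon)$ numbers, *independent of the order and the side lengths*, determines $\mathrm{err}_k(A)$ within a factor $1\pm\varepsilon$. Such an estimate can be computed in time linear in the input size, plus a term depending only on $k$ and $\varepsilon$.

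Key Words and Phrases: Tensor rank, low-rank approximation, relative error, sketching

## 1. INTRODUCTION

Data with $n$ attributes is naturally held in an $m_1\times\cdots\times m_n$ array, a tensor of order $n$. Its $n$ index positions are called *modes*. A tensor has rank at most $k$ if it is a sum of $k$ outer products of vectors. How well such a model explains a tensor $A$ is measured by

$$\mathrm{err}_k(A)=\inf\{\|A-D\| : \mathrm{rank}(D)\le k\},$$

where $\|\cdot\|$ is the Frobenius norm.

For matrices, [Frieze et al. 2004] showed that the side lengths hardly matter: a suitable sample of $\mathrm{poly}(k/\varepsilon)$ entries determines $\mathrm{err}_k(A)^2$ to within $\varepsilon\|A\|^2$. An additive bound says little when the model fits well, and sampling alone cannot give more. An all-ones matrix and the same matrix with one entry erased look alike to a small sample. One pass over the data does give relative error [Sarlós 2006; Andoni and Nguyen 2013; Clarkson and Woodruff 2013]. These methods extend to tensors by shortening one side at a time [Song et al. 2019]. The tensor that remains still has $n$ modes, however, and the time spent on it is exponential in $n$.

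Can the number of modes be reduced as well? Counting parameters suggests not, since a linear sketch with fewer than $n$ numbers cannot even tell all rank-one tensors apart. Nevertheless, we prove the following.

**THEOREM 1.** *Let $A$ be a real tensor of order $n$ with $\nu$ nonzero entries, and let $k\ge1$ and $0<\varepsilon<1$. Each of the following succeeds with probability at least $9/10$.*

*(a) A random linear map, drawn without looking at $A$, sends $A$ to $\mathrm{poly}(k/\varepsilon)$ numbers from which one can compute a value between $(1-\varepsilon)\,\mathrm{err}_k(A)$ and $(1+\varepsilon)\,\mathrm{err}_k(A)$.*

*(b) Such a value can be computed in one pass, using $O(n\nu)+2^{\mathrm{poly}(k/\varepsilon)}$ operations.*

*(c) If $\mathrm{err}_k(A)>0$, then $\nu\cdot\mathrm{poly}(k/\varepsilon)$ further operations give the description of a tensor $D^*$ such that, for some $D'$ of rank at most $k$,*

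$$\|A-D^*\|\le(1+\varepsilon)\,\mathrm{err}_k(A)\quad\text{and}\quad\|D^*-D'\|\le\varepsilon\,\mathrm{err}_k(A).$$

*The polynomials and the implied constant are independent of $n$ and $m_1,\dots,m_n$.*

Note that $n\nu$ is the size of the input, because each entry comes with $n$ indices.

The algorithm merges the modes at random into a few groups, hashes each group to a short side, and solves the resulting small problem exhaustively. The difficulty is in justifying the first step. After merging, a rank-one term may have an arbitrary tensor as its factor on each group, so the approximant gains exponentially many parameters. We show that they are of almost no use to it.

A *grouping* $\pi$ is a partition of the modes. A tensor has *$\pi$-rank* at most $k$ if it has rank at most $k$ when each group is regarded as one mode. Let $\mathrm{err}_k(A;\pi)$ be the distance from $A$ to these tensors. A *random $q$-grouping* puts each mode independently and uniformly into one of $q$ groups, and discards empty groups.

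**THEOREM 2.** *There is an absolute constant $C$ with the following property. Let $A$ be a real or complex tensor, let $0<\varepsilon<1$, and let $\pi$ be a random $q$-grouping with $q\ge(Ck/\varepsilon)^{400}$. With probability at least $1-\varepsilon$, every $D$ of $\pi$-rank at most $k$ satisfies*

$$\mathrm{err}_k(A)^2+\mathrm{err}_k(D)^2\le(1+\varepsilon)\|A-D\|^2.\tag{1}$$

*In particular, $\mathrm{err}_k(A;\pi)^2\le\mathrm{err}_k(A)^2\le(1+\varepsilon)\,\mathrm{err}_k(A;\pi)^2$.*

The first term of (1) says that grouping preserves the optimal error. The second says that every nearly optimal solution of the grouped problem is close to a tensor of true rank at most $k$. Random grouping was used for $k=1$, with additive error, in [Bao et al. 2026]. Section 6 discusses this and other related work.

The proof has two main obstacles. The first is that the terms of a good approximation may be arbitrarily large and nearly cancel, so the infimum need not be attained [de Silva and Lim 2008]. We therefore never estimate a sum term by term, and work instead with projections and with inequalities between Gram matrices.

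The second is that $\mathrm{err}_k(A)$ may be arbitrarily small compared with $\|A\|$. We fix a nearly optimal $D_0$ of rank at most $k$ and round the *difference* $D-D_0$, turning each of its $2k$ terms into a true outer product. The loss is then proportional to $\|D-D_0\|$. The rounding is built to leave the terms of $D_0$ exactly unchanged, so they cancel when $D_0$ is added back and only $k$ terms remain.

Section 2 contains the tools and Section 3 proves Theorem 2. Sections 4 and 5 give the algorithm and prove Theorem 1.

### 1.1 Computational assumptions

*Assumption 1.* The tensor is given as a list of its nonzero entries. Looking up a tuple of $r$ indices in a hash table costs $O(r)$.

*Assumption 2.* We count exact operations on real numbers. As is usual for the singular value decomposition, finding the real roots of a univariate polynomial is charged a polynomial in its degree.

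The random choices defining a sketch are not counted in its size. Theorem 2 uses neither assumption.

### 1.2 Applications

*1.2.1 Latent classes.* Suppose records with $n$ attributes arrive in a stream or are spread over many machines. A model with $k$ hidden classes, within which the attributes are independent, predicts a frequency tensor of rank at most $k$. The sketch of Theorem 1 is linear, so it can be updated record by record and summed across machines. It measures the distance to rank $k$, with no sign constraints on the factors, and its size does not grow with the number of attributes.

*1.2.2 Separated representations.* In high-dimensional numerical analysis, a function is stored as a sum of $r$ outer products, and one asks whether $k$ would suffice [Beylkin and Mohlenkamp 2005]. The tolerances are tiny, so relative error is essential. On each group, the Gram matrix of the $r$ factors is the entrywise product of the Gram matrices on its modes. Factoring these matrices gives an isometric copy of the grouped tensor with sides $r$, which can be hashed term by term. Thus $\mathrm{err}_k$ can be estimated within $1\pm\varepsilon$ using $O(r^2\sum_i m_i)+r^3\,2^{\mathrm{poly}(k/\varepsilon)}$ operations.

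*1.2.3 Border rank.* A complex tensor has border rank at most $k$ exactly when $\mathrm{err}_k(A)=0$. By [Draisma and Kuttler 2014], this condition can be checked on contractions of $A$ whose order is bounded in terms of $k$. Theorem 2 is a metric counterpart of that result: bounded order determines the distance itself, to any relative accuracy.

## 2. SUMS OF A FEW PRODUCTS

In Sections 2 and 3, the field is $\mathbb R$ or $\mathbb C$, and $t$ is an integer larger than a suitable absolute constant. All implied constants are absolute. The norm of an operator is its operator norm, and $\preceq$ is the positive semidefinite order. For a family of numbers or matrices $M_j$, we write $M(S)=\sum_{j\in S}M_j$.

A *$\pi$-product* is a tensor $u=\bigotimes_{b\in\pi}u_b$ with unit factors. When all groups are single modes we simply say *product*. A *$t$-sum for $\pi$* is an expression $V=\sum_a c_au^a$ involving at most $t$ $\pi$-products, called its *terms*. Define

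$$d_\pi(u,v)^2=\sum_{b\in\pi}\bigl(1-|\langle u_b,v_b\rangle|^2\bigr)=\tfrac12\sum_{b\in\pi}\|u_bu_b^*-v_bv_b^*\|_F^2 .$$

The second form shows that $d_\pi$ obeys the triangle inequality. We extend it to nonzero multiples of $\pi$-products by normalizing. We write $d$ when the groups are single modes. On products, $d_\pi\le d$.

If $x$ is a unit vector on some of the modes, $\Pi(x)$ denotes the projection $xx^*$ on those modes, tensored with the identity on the rest.

The first lemma is our means of handling cancellation. Its bound does not involve the coefficients $c_a$.

**LEMMA 1.** *Let $V=\sum_a c_au^a$, and let $P_a$ be commuting orthogonal projections with $P_au^a=u^a$. Then $V=\sum_aP_aV_a$ for some $V_a$ with $\|V_a\|\le\|V\|$.*

**Proof.** The operator $\prod_a(1-P_a)$ annihilates each term, and hence $V$. So we may take $V_a=\prod_{a'<a}(1-P_{a'})V$. □

For a $\pi$-product $u$ and a unit tensor $v$, put $\mathrm{sep}(u,v)=\sum_{b\in\pi}(1-\|\Pi(u_b)v\|^2)$. If $v$ is also a $\pi$-product, this equals $d_\pi(u,v)^2$.

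**LEMMA 2.** *Suppose $\pi=\pi'$, or both are perfect matchings of the modes. Let $V$ and $V'$ be $t$-sums for $\pi$ and $\pi'$ respectively. If $\mathrm{sep}(u,v)\ge t^4/16$ for all terms $u$ of $V$ and $v$ of $V'$, then*

$$|\langle V,V'\rangle|\le e^{-t}\|V\|\,\|V'\|.$$

**Proof.** For $b\in\pi$, let $\bar b$ be the union of the groups of $\pi'$ that meet $b$. Say that $b$ and $b'$ conflict if $\bar b$ meets $\bar b'$. Each group conflicts with at most two others.

There are $p\le t^2$ pairs of terms $(u^a,v^{a'})$. Such a pair gives the group $b$ the weight $1-\|\Pi(u^a_b)v^{a'}\|^2\in[0,1]$. Let the pairs take turns cyclically. On its turn, a pair takes its heaviest available group, and that group and those conflicting with it become unavailable. Fewer than $3pj$ groups are gone before a pair's $j$th turn, so on that turn it receives at least its $(3pj)$th largest weight. The set $B_{aa'}$ that it collects therefore has total weight at least

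$$\frac{t^4/16}{3p}-1\ge\frac{t^2}{48}-1 .$$

Put

$$P_a=\prod_{a'}\prod_{b\in B_{aa'}}\Pi(u^a_b),\qquad P'_{a'}=\prod_a\prod_{b\in B_{aa'}}\Pi(v^{a'}_{\bar b}).$$

The sets $\bar b$ of the chosen groups are disjoint, so Lemma 1 applies to each of these two families. Moreover,

$$\|P_aP'_{a'}\|^2\le\prod_{b\in B_{aa'}}\|\Pi(u^a_b)v^{a'}\|^2\le e^{1-t^2/48}.$$

Hence $|\langle V,V'\rangle|\le t^2e^{1/2-t^2/96}\|V\|\|V'\|$. □

Given a reference $\pi$-product $z$ and a set $I$ of groups, let

$$Q_I=\prod_{b\in I}(1-\Pi(z_b))\prod_{b\notin I}\Pi(z_b).$$

These are mutually orthogonal projections summing to the identity. We call $I$ a *pattern*. Put $J=t^{20}$.

**LEMMA 3.** *If every term $u$ of a $t$-sum $V$ has $d_\pi(u,z)^2\le t^{18}$, then*

$$\sum_{|I|>J}\|Q_IV\|^2\le e^{-2t}\|V\|^2 .$$

**Proof.** Colour each group independently with a uniformly random term index $a$. Let $P_a$ be the product of $\Pi(u^a_b)$ over the groups of colour $a$. Let $X_a$ be the sum of $Q_I$ over the patterns containing at least $\lambda=6t^{18}$ groups of colour $a$.

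The quantity $\|X_aP_a\|^2$ is the probability that a sum of independent indicators, with mean at most $t^{18}$, reaches $\lambda$. By Chernoff's bound it is at most $2^{-\lambda}$. The $X_a$ commute, so Lemma 1 gives $\|\prod_aX_aV\|^2\le t^22^{-\lambda}\|V\|^2$.

By Chebyshev's inequality, a fixed pattern of size greater than $J$ contains at least $\lambda$ groups of every colour with probability at least $1/2$. Averaging over colourings bounds the sum in the lemma by $2t^22^{-\lambda}\|V\|^2$. □

The last tool is the maximum-volume argument behind barycentric spanners [Awerbuch and Kleinberg 2008].

**LEMMA 4.** *A finite family of positive semidefinite $r\times r$ matrices $M_j$ has a subfamily $S$ of size at most $r$ such that $M_j\preceq r^2M(S)$ for all $j$.*

**Proof.** Write $M_j=\sum_{l=1}^rg_{jl}g_{jl}^*$. Among all the vectors $g_{jl}$, choose a basis $g_1,g_2,\dots$ of their span having maximum volume. By Cramer's rule, each $g_{jl}$ has coefficients of modulus at most 1 in this basis. Cauchy–Schwarz gives $g_{jl}g_{jl}^*\preceq r\sum_sg_sg_s^*$. Let $S$ index the matrices that supplied the basis. □

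We call $S$ a *spanner*. By removing it and repeating, we obtain any number of disjoint spanners, possibly empty. Each of them satisfies the inequality for every matrix that was never chosen.

## 3. A FEW RANDOM GROUPS DETERMINE THE ERROR

Say that a set $Z$ of products *$\delta$-controls* $T$ for $\pi$ if $|\langle T,V\rangle|\le\delta\|V\|$ whenever $V$ is a $t$-sum for $\pi$ whose terms all have $d_\pi$-distance at least $t^2$ from every member of $Z$. The following rounding lemma is the main step. It is proved in Section 3.1.

**LEMMA 5.** *Fix a tensor $T$ with $\|T\|\le1$ and a set $Z$ of at most $t^4$ products. Let $\pi$ be a random grouping in which any two modes share a group with probability at most $t^{-400}$. With probability at least $1-1/t$, the following holds.*

*If $Z$ $\delta$-controls $T$ for $\pi$, then in any $t$-sum $V=\sum_ac_au^a$ for $\pi$ with $\|V\|=1$, each summand can be replaced by a multiple of a product so that the new sum $V'$ satisfies*

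$$|\langle T,V-V'\rangle|=O(\delta+1/t),\qquad|\langle V',V-V'\rangle|=O(1/t).\tag{2}$$

*Summands with $u^a\in Z$ are left unchanged.*

To use the lemma we need a controlling set that is chosen before $\pi$. This is easiest when the modes are merged in pairs, so we first merge them in pairs repeatedly. Let $\sigma_r(T;\pi)$ be the supremum of $|\langle T,V\rangle|$ over unit tensors $V$ of $\pi$-rank at most $r$. Let $\sigma_r(T)$ be the same supremum for ordinary rank.

**LEMMA 6.** *Let $\|T\|\le1$, and let $\pi$ be a random $q$-grouping with $q\ge t^{400}$. With probability $1-O(1/t)$,*

$$\sigma_t(T;\pi)\le\sigma_t(T)+O(1/t).$$

**Proof.** We first show that if $\pi$ is a uniformly random perfect matching of $n\ge2t^{400}$ modes, then with probability $1-O(1/t)$,

$$\sigma_r(T;\pi)\le\sigma_r(T)+O(1/t)\quad\text{for all }r\le t.\tag{3}$$

Call a unit tensor $V$ a *witness* if it is a $t$-sum for some perfect matching and $|\langle T,V\rangle|>1/t$. Suppose that witnesses $V_1,\dots,V_p$ have pairwise inner products of modulus at most $1/(2t^2)$. After adjusting their phases,

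$$\frac{p^2}{t^2}\le\Bigl\|\sum_lV_l\Bigr\|^2\le p+\frac{p^2}{2t^2},$$

so $p\le2t^2$. Fix a maximal such family, with matchings $\pi_1,\dots,\pi_p$.

For each term $v$ of each $V_l$, let $\rho_i$ be the partial trace of $vv^*$ onto mode $i$. Let $z(v)$ be the product whose $i$th factor is a top eigenvector of $\rho_i$. These products form a set $Z$ of size at most $2t^3$.

In expectation, $\pi$ shares at most one pair with each $\pi_l$. So with probability at least $1-2/t$, it shares at most $t^3$ pairs with each of them. We show that $Z$ then $(1/t)$-controls $T$.

Let $V$ be a witness for the matching $\pi$. By maximality, $|\langle V,V_l\rangle|>1/(2t^2)$ for some $l$. Lemma 2 gives terms $u$ of $V$ and $v$ of $V_l$ with $\mathrm{sep}(u,v)<t^4/16$. Put $z=z(v)$. If $b=\{i,j\}$ belongs to $\pi$ but not to $\pi_l$, then

$$\|\Pi(u_b)v\|^2=\langle u_b,(\rho_i\otimes\rho_j)u_b\rangle\le\tfrac12+\tfrac12|\langle u_b,z_b\rangle|^2 .$$

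Indeed, $\rho_i\otimes\rho_j$ has trace 1 and top eigenvector $z_b$, so its other eigenvalues are at most $1/2$. Thus $d_\pi(u,z)^2\le2\,\mathrm{sep}(u,v)+t^3<t^4$, which proves control.

Now apply Lemma 5. The rounding does not increase the number of terms, and the second bound in (2) implies $\|V'\|\le1+O(1/t)$. This proves (3).

To finish, add modes of side 1 until there are $q2^\ell$ modes, and merge along independent random perfect matchings $\ell$ times. For the step from $q2^{j+1}$ groups to $q2^j$ groups, use (3) with $t_j=\lfloor t2^{j/400}\rfloor$ in place of $t$, and with $r=t$. The losses and the failure probabilities both sum to $O(\sum_j1/t_j)=O(1/t)$, uniformly in $\ell$. The result is a uniformly random partition into $q$ equal parts. As $\ell\to\infty$, the grouping it induces on the original modes converges in distribution to a random $q$-grouping. □

**Proof of Theorem 2.** Take $t=\lfloor Ck/\varepsilon\rfloor\ge2k$ and put $\eta=\mathrm{err}_k(A)$. If $\eta=0$, then (1) follows from the triangle inequality. Otherwise, fix $D_0$ of rank at most $k$ with $\|A-D_0\|\le2\eta$, and let $T=(A-D_0)/(2\eta)$.

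Starting from $T$, repeatedly subtract from the remainder its component along a unit tensor of rank at most $t$, as long as some such component is longer than $1/t$. Each step lowers the squared norm by more than $1/t^2$. We obtain

$$T=T'+\sum_l\alpha_lV_l,\qquad\|T'\|\le1,\quad\sigma_t(T')\le1/t,\quad|\alpha_l|\le1,$$

with at most $t^2$ unit tensors $V_l$, each of rank at most $t$. Let $Z$ consist of the terms of all the $V_l$ *and the terms of $D_0$*. Then $|Z|\le t^4$.

With probability $1-O(1/t)$, the conclusion of Lemma 5 holds for $T$ and $Z$, and Lemma 6 gives $\sigma_t(T';\pi)=O(1/t)$. Assume both. By Lemma 2, a unit $t$-sum whose terms are at distance at least $t^2$ from $Z$ has inner product at most $e^{-t}$ in modulus with each $V_l$. Hence $Z$ $O(1/t)$-controls $T$.

Let $D$ have $\pi$-rank at most $k$, and put $\rho=\|D-D_0\|$. If $\rho=0$, then (1) is immediate. Otherwise, apply Lemma 5 to $V=(D-D_0)/\rho$. The summands from $D_0$ are unchanged, so $V'=(D'-D_0)/\rho$ with $\mathrm{rank}(D')\le k$. By (2),

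$$|\langle A-D_0,D-D'\rangle|=O(\eta\rho/t),\qquad|\langle D'-D_0,D-D'\rangle|=O(\rho^2/t).$$

Subtracting, and using $\rho\le\|A-D\|+2\eta$, we get

$$|\langle A-D',D-D'\rangle|=O(1/t)\bigl(\|A-D\|^2+\eta^2\bigr).$$

Therefore

$$\eta^2+\mathrm{err}_k(D)^2\le\|A-D'\|^2+\|D-D'\|^2\le\|A-D\|^2+O(1/t)\bigl(\|A-D\|^2+\eta^2\bigr).$$

For large enough $C$, this rearranges to (1), and the failure probability is at most $\varepsilon$. □

### 3.1 Proof of Lemma 5

We expand each term about a nearby product $z$. On most groups, we keep the first-order part of the expansion and complete it to a product. On a few exceptional groups, we keep a single mode and rebuild the other modes by a linear rule that is exact for members of $Z$. The parameters are

$$J=t^{20},\qquad L=t^{46},\qquad f=t^{48},\qquad\omega=t^{-128}.$$

**Weights, chosen before $\pi$.** Join two members of $Z$ if their $d$-distance is at most $t^4$, and call the connected components *clusters*. In each cluster $\mathcal C$ fix a centre $z$. Every $y\in\mathcal C$ has $d(y,z)\le t^8$. The definitions below are made separately for each cluster, and the patterns $I$ are sets of modes, taken relative to $z$.

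Call mode $i$ *regular* if $\langle z_i,y_i\rangle\ne0$ for all $y\in\mathcal C$. At most $t^{20}$ modes are not regular. For regular $i$, write $y_i$ as a multiple of $z_i+w_i(y)$ with $w_i(y)\perp z_i$. Let $N_i$ be the Gram matrix of the vectors $w_i(y)$, $y\in\mathcal C$.

Choose $f+1$ disjoint spanners $R_0,\dots,R_f$ of the family $(N_i)$, each of at most $t^4$ modes. Let $U$ be the set of regular modes in none of them. Put $\tau_i=\mathrm{Tr}(N_iN(U)^+)$ for $i\in U$, where $+$ denotes the pseudoinverse, and put $\tau_i=1$ for $i\notin U$. Then $\tau(U)\le t^4$, and

$$N_i\preceq t^8N(R_j),\qquad N_i\preceq\tau_iN(U)\qquad(i\in U,\ 0\le j\le f).\tag{4}$$

Give mode $i$ the weight

$$p_i=\tau_i+\sum_{y\in\mathcal C}\bigl(1-|\langle y_i,z_i\rangle|^2\bigr)+\sum_{I\ni i,\ |I|\le J}\|Q_IT\|^2 .$$

The three parts sum over $i$ to at most $O(t^{52})$, $t^{20}$ and $J$ respectively. So the total weight is $O(t^{52})$.

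**Conditions on $\pi$.** Write $i\sim j$ if $i<j$ and the two modes share a group. We require three conditions.

(i) For each cluster, $\sum_{i\sim j}p_ip_j\le\omega^2/2$.

(ii) For each cluster, $\sum\|Q_IT\|^2\le\omega$, where the sum is over the patterns whose first $\min(|I|,J+1)$ elements do not lie in distinct groups.

(iii) Members $y,y'$ of different clusters have $d_\pi(y,y')\ge t^4/2$.

The sums in (i) and (ii) have expectations $O(t^{-296})$ and $O(t^{-360})$. For (iii), choose numbers $0\le\theta_i\le1-|\langle y_i,y_i'\rangle|^2$ with sum $t^8$. Then

$$d_\pi(y,y')^2\ge\sum_b\Bigl(1-\prod_{i\in b}(1-\theta_i)\Bigr)\ge t^8-\sum_{i\sim j}\theta_i\theta_j,$$

and the last sum has expectation at most $t^{-384}$. By Markov's inequality and a union bound over clusters and pairs, all three conditions hold with probability at least $1-1/t$. The rest of the proof is deterministic.

For a given cluster, choose a heaviest mode in each group as its *leader*, and call the other modes *followers*. If the followers of a group have total weight $s$, that group contributes at least $s^2/2$ to the sum in (i). Hence $s\le\omega$. In particular, every follower belongs to $U$.

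**Splitting $V$.** There are at most $t$ terms. So for some $j\in\{1,\dots,t+1\}$, no term has its $d_\pi$-distance to $Z$ in $[jt^2,(j+1)t^2)$. Let $V_0$ collect the summands beyond this gap. They will be replaced by zero. Assign every other summand to the cluster of a nearest member of $Z$, which is within distance $2t^3$. This gives

$$V=V_0+\sum_{\mathcal C}V_{\mathcal C},$$

with at most $t$ clusters in use. By (iii), a term belonging to $Z$ is assigned to its own cluster.

**Rounding one cluster.** Fix $\mathcal C$, and let $a$ range over its summands. Their terms satisfy $d_\pi(u^a,z)^2\le4t^{16}$. Let $F_0$ be the set of groups on which $|\langle z_b,u^a_b\rangle|^2<1/2$ for some $a$. Then $|F_0|\le8t^{17}$.

For $b\notin F_0$, rescale $u^a_b$, absorbing the scalar into $c_a$, so that

$$u^a_b=z_b+\sum_{i\in b}w^a_i\otimes z_{b\setminus i}+(\text{patterns of size at least }2),\qquad w^a_i\perp z_i.$$

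For each $a$ we have $\sum_i\|w^a_i\|^2\le8t^{16}$. Let $M_i$ be the Gram matrix of $(w_i^a)_a$, and let $M_b=\sum_{i\in b}M_i$.

Choose $L$ disjoint spanners $F_1,\dots,F_L$ of the family $(M_b)_{b\notin F_0}$. Call the groups in $F_0\cup\dots\cup F_L$ *frozen*, and the other groups *free*. At most $8t^{17}+tL\le f$ groups are frozen, and

$$M_b\preceq t^2M(F_l)\qquad(b\text{ free},\ 1\le l\le L).\tag{5}$$

Let $E$ be the set of followers in frozen groups, so that $p(E)\le f\omega$. Let $G$ be the set of modes in free groups, and $G'$ the set of regular modes in $G$.

Let $K=K_{\mathcal C}$ be the sum of $Q_I$ over the patterns that avoid $E$ and have at most one mode in each group. It is a tensor product $\bigotimes_bK_b$ of orthogonal projections. On a frozen group,

$$K_bu^a_b=g^a_b\otimes z_{b\cap E}$$

for a vector $g_b^a$ on the leader.

We need three claims, which are proved in Section 3.2.

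**Claim 1.** *$|\langle T,V_{\mathcal C}-KV_{\mathcal C}\rangle|\le t^{-2}\|V_{\mathcal C}\|$. Also, if $Ku^a\ne0$ and $y\in\mathcal C$, then $d_\pi(Ku^a,y)\le d_\pi(u^a,y)+2$.*

**Claim 2.** *There is a linear map $\Lambda:\bigoplus_{i\in G'}z_i^\perp\to\bigoplus_{i\in E}z_i^\perp$ with $\|\Lambda\|^2\le4t^{-24}$ that takes $(w_i(y))_{i\in G'}$ to $(w_i(y))_{i\in E}$ for every $y\in\mathcal C$.*

Put $(\tilde w_i^a)_{i\in E}=\Lambda\,(w^a_i)_{i\in G'}$, and define

$$V'_{\mathcal C}=\sum_ac_a\bigotimes_{b\text{ frozen}}g^a_b\ \otimes\ \bigotimes_{i\in E}(z_i+\tilde w^a_i)\ \otimes\ \bigotimes_{i\in G}(z_i+w^a_i).\tag{6}$$

Every summand is a multiple of a product.

Suppose the $a$th term was a member $y$ of $\mathcal C$. On a free group, its rescaled factor is exactly $\bigotimes_{i\in b}(z_i+w_i^a)$. On a frozen group, its factor is $g^a_b\otimes\bigotimes_{i\in b\cap E}(z_i+w_i(y))$. Since $w_i^a=w_i(y)$ on $G'$, Claim 2 gives $\tilde w^a_i=w_i(y)$ on $E$. So (6) leaves this summand unchanged, as required.

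**Claim 3.** *$\|V'_{\mathcal C}-KV_{\mathcal C}\|=O(t^{-2})\|V_{\mathcal C}\|$.*

**Combining the clusters.** Let $V'=\sum_{\mathcal C}V'_{\mathcal C}$ and $\bar V=\sum_{\mathcal C}K_{\mathcal C}V_{\mathcal C}$.

By the choice of the gap and Claim 1, the terms of $V_0$ are at distance at least $t^2-2$ from those of $V_{\mathcal C}$ and $K_{\mathcal C}V_{\mathcal C}$. By (iii) and Claim 1, terms from different clusters, projected or not, are at distance at least $t^4/2-4t^3-4$. So Lemma 2 applies to any two pieces with different subscripts.

It follows that $\|V_0\|\le2$ and $\|V_{\mathcal C}\|\le2$. Since $K_{\mathcal C}V_{\mathcal C}$ is orthogonal to $V_{\mathcal C}-K_{\mathcal C}V_{\mathcal C}$, it also follows that

$$|\langle\bar V,V-\bar V\rangle|=O(t^2e^{-t}),$$

and hence $\|\bar V\|\le2$. Control of $T$, applied to $V_0$, together with Claim 1 gives $|\langle T,V-\bar V\rangle|\le2\delta+2/t$. Finally, Claim 3 gives $\|V'-\bar V\|=O(1/t)$. These bounds imply (2). □

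### 3.2 Proof of Claims 1, 2 and 3

**Proof of Claim 1.** Let $Q$ be the sum of $Q_I$ over the patterns meeting at most $J$ groups. It commutes with $K$, and Lemma 3 gives $\|(1-Q)V_{\mathcal C}\|\le e^{-t}\|V_{\mathcal C}\|$.

Consider a pattern that meets at most $J$ groups and is not counted in (ii). It has at most $J$ modes, all in different groups. So $K$ removes it only if it meets $E$. Therefore

$$\|(1-K)QT\|^2\le\omega+p(E)\le(f+1)\omega,$$

and the first assertion follows.

For $y\in\mathcal C$, a union bound within each group gives

$$\sum_b(1-\|K_by_b\|^2)\le\sum_{i\sim j}p_ip_j+p(E)<1 .$$

Thus $Ky\ne0$ and $d_\pi(y,Ky)<1$. Projecting a vector onto a subspace cannot increase its angle with a line in that subspace. Applying this in each group gives $d_\pi(Ku^a,Ky)\le d_\pi(u^a,Ky)$. Two uses of the triangle inequality finish the proof. □

**Proof of Claim 2.** Every mode of $R_0,\dots,R_f$ is a leader, and at most $f$ groups are frozen. Hence some $R_j$ is contained in $G'$. The set $U$ is covered by $E$, $G'$ and at most $f$ leaders of frozen groups. By (4),

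$$N(U)\preceq N(E)+(1+ft^8)N(G'),\qquad N(E)\preceq f\omega\,N(U).$$

Since $f\omega\le1/2$, we get

$$N(E)\preceq2f\omega(1+ft^8)N(G')\preceq4t^{-24}N(G').$$

This says that the prescribed values define a linear map of squared norm at most $4t^{-24}$ on the span of the vectors $(w_i(y))_{i\in G'}$. Extend it by zero on the orthogonal complement. □

**Proof of Claim 3.** We charge the patterns created by (6) to patterns that use the groups of $F_1,\dots,F_L$ instead.

Let $\Omega$ be the disjoint union of three sets of *sites*: the groups in $F_1\cup\dots\cup F_L$, the modes in $G$, and the modes in $E$. For these three kinds of site put, respectively,

$$x^a_b=\bigoplus_{i\in b}w^a_i,\qquad x^a_i=w^a_i,\qquad x^a_i=\tilde w^a_i.$$

Let $\Gamma_j$ be the Gram matrix of $(x^a_j)_a$. With $h^a=c_a\bigotimes_{b\in F_0}g^a_b$, define an auxiliary tensor and its pattern weights by

$$W=\sum_ah^a\otimes\bigotimes_{j\in\Omega}(1\oplus x^a_j),\qquad\mu(I)=\Bigl\|\sum_ah^a\otimes\bigotimes_{j\in I}x^a_j\Bigr\|^2\quad(I\subseteq\Omega).$$

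Then $\|W\|^2=\sum_I\mu(I)$. Call $I$ *bad* if it contains a site of $E$ or two modes of the same free group. Let $\beta$ be the sum of $\mu(I)$ over bad $I$.

The sum of $\mu(I)$ over the other sets is the squared norm of an orthogonal projection of $V_{\mathcal C}$. This projection applies $K_b$ on $F_0$ and keeps the patterns of size at most one on every other group. So

$$\|W\|^2\le\|V_{\mathcal C}\|^2+\beta.\tag{7}$$

Now project each site $b\in F_1\cup\dots\cup F_L$ of $W$ onto its constant coordinate and its leader's coordinates. Up to the natural isometry, this sends $W$ to $V'_{\mathcal C}$, and it sends the part of $W$ on sets that are not bad to $KV_{\mathcal C}$. Hence

$$\|V'_{\mathcal C}-KV_{\mathcal C}\|^2\le\beta.\tag{8}$$

It remains to bound $\beta$. We have $\sum_j\|x_j^a\|^2\le16t^{16}$ for each $a$. Apply Lemma 3 to $W$, with reference vector $1\oplus0$ at each site, and with the space of the $h^a$ as one further group. The sets with $|I|>J$ then contribute at most $e^{-2t}\|W\|^2$.

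Fix a set $I$ with $|I|<J$, and put $Y=\Gamma(\Omega\setminus I)$. At least $L/2$ of the families $F_1,\dots,F_L$ avoid $I$. Averaging (5) over them gives $M_b\preceq(2t^2/L)Y$ for every free group $b$. Let $G_I$ be the set of modes of those free groups that $I$ meets. Then

$$\Gamma(G_I)\preceq\frac{2Jt^2}{L}\,Y=2t^{-24}Y.$$

Consequently $\Gamma(G)\preceq\Gamma(G_I)+Y\preceq2Y$, and

$$\Gamma(E)\preceq\|\Lambda\|^2\,\Gamma(G)\preceq8t^{-24}Y.$$

Consider the linear functional

$$X\mapsto\sum_{a,a'}\langle h^a,h^{a'}\rangle\,X_{aa'}\prod_{j\in I}(\Gamma_j)_{aa'} .$$

It is nonnegative on positive semidefinite matrices, by the Schur product theorem. For $j\notin I$ it takes $\Gamma_j$ to $\mu(I\cup\{j\})$. Applying it to the inequalities above gives

$$\sum_{j\in(E\cup G_I)\setminus I}\mu(I\cup\{j\})\le10\,t^{-24}\sum_{j\notin I}\mu(I\cup\{j\}).$$

Sum this over all $I$ with $|I|<J$. Every bad set of size at most $J$ occurs on the left, and each set occurs on the right at most $J$ times. Therefore

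$$\beta\le(10t^{-4}+e^{-2t})\|W\|^2 .$$

With (7), this gives $\beta=O(t^{-4})\|V_{\mathcal C}\|^2$, and (8) completes the proof. □

## 4. SKETCHING ALGORITHM

From now on the field is $\mathbb R$. The constant $C$ is that of Theorem 2.

**Algorithm**

Input: a tensor $A$, a rank $k$ and an accuracy $\varepsilon$. Set

$$\theta=\varepsilon^2/100,\qquad q=\lceil(Ck/\theta)^{400}\rceil,\qquad s=\lceil(800kq^2/\theta)^2\rceil.$$

1. (**Group**) Draw a random $q$-grouping $\pi$, and number its groups $1,\dots,q'$. Write an index of $A$ as $x=(x_1,\dots,x_{q'})$, where $x_b$ is the tuple of indices on group $b$.

2. (**Hash**) Independently give each tuple $x_b$ a uniform bucket $h_b(x_b)\in\{1,\dots,s\}$ and a uniform sign $\xi_b(x_b)$. Form the $s\times\dots\times s$ tensor $B$ by adding $A_x\prod_b\xi_b(x_b)$ to cell $(h_1(x_1),\dots,h_{q'}(x_{q'}))$, for each $x$.

3. (**Solve**) Find $\hat D$ of rank at most $k$ with $\|B-\hat D\|^2\le(1+\theta)\,\mathrm{err}_k(B)^2$. Output $\|B-\hat D\|$ as the estimate. If there is no such $\hat D$, then $\mathrm{err}_k(B)=0$; output 0 and stop.

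4. (**Lift**) Let $B_b$ denote $A$ with only its first $b$ groups hashed. Start from $\hat D$. For $b=q',\dots,1$, keep the factors on the other groups and refit the $k$ factors on group $b$ by least squares against $B_{b-1}$. Output the resulting factors as the description of $D^*$.

Step 3 uses the following fact [Basu et al. 2006, Chapters 13–14]. Suppose a formula over the reals has a bounded number of quantifier blocks and polynomials, with $v$ variables and degree at most $d\ge2$. Then $d^{\mathrm{poly}(v)}$ operations suffice to find a satisfying assignment or to show that none exists.

The squared error is a polynomial $F$ of degree $2q'$ in the $kq's$ entries of the factors. We seek $x$ such that $F(x)\le(1+\theta)F(y)$ for all $y$. This takes $2^{\mathrm{poly}(k/\varepsilon)}$ operations.

## 5. ANALYSIS

Hashing one group multiplies an unfolding of the tensor by a matrix $S$ that has one random sign in each column. Such matrices preserve projection costs [Cohen et al. 2015]. We include a proof of the form we need.

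**LEMMA 7.** *Let $M$ be a matrix, and let $S$ hash its rows into $s$ buckets with random signs. There is a random variable $\kappa\ge0$ with $\mathbf E\kappa\le8k/\sqrt s$ such that every orthogonal projection $P$ of rank at most $k$ satisfies*

$$\bigl|\,\|SM(1-P)\|_F^2-\|M(1-P)\|_F^2\,\bigr|\le\kappa\,\|M(1-P)\|_F^2.$$

**Proof.** The matrix $\Delta=S^TS-1$ has zero diagonal. Its entries above the diagonal are uncorrelated, with mean zero and variance $1/s$. Hence, for fixed matrices $X$ and $Y$,

$$\mathbf E(\mathrm{Tr}\,\Delta X)^2\le\tfrac2s\|X\|_F^2,\qquad\mathbf E\|X^T\Delta Y\|_F^2\le\tfrac2s\|X\|_F^2\|Y\|_F^2.\tag{9}$$

Write $M=UU^TM+R$, where $U$ holds the top $k$ left singular vectors, and put $Y=U^TM(1-P)$. Both $\|Y\|_F$ and $\|R\|_F$ are at most $\|M(1-P)\|_F$. The difference to be bounded equals

$$\mathrm{Tr}(Y^TU^T\Delta UY)+2\,\mathrm{Tr}(Y^TU^T\Delta R(1-P))+\mathrm{Tr}(R^T\Delta R)-\mathrm{Tr}(PR^T\Delta R).$$

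So we may take

$$\kappa=\|U^T\Delta U\|_F+\frac{2\|U^T\Delta R\|_F}{\|R\|_F}+\frac{|\mathrm{Tr}\,R^T\Delta R|+\sqrt k\,\|R^T\Delta R\|_F}{\|R\|_F^2},$$

omitting the fractions if $R=0$. By (9), $\mathbf E\kappa\le5k\sqrt{2/s}$. □

**Proof of Theorem 1.** We begin with (b). Let $M$ be the unfolding of $B_{b-1}$ whose rows are indexed by group $b$. By Lemma 7 and Markov's inequality, with probability at least $99/100$ we have $\kappa\le\theta/q$ at every one of the $q'$ hashing steps. With probability at least $1-\theta$, inequality (1) holds with $\theta$ in place of $\varepsilon$. Assume both events.

Fix the factors of a $k$-term approximation on all groups other than $b$, and let $P$ project onto the span of their $k$ outer products. The best choice of factors on group $b$ leaves error $\|M(1-P)\|_F$ for $B_{b-1}$, and error $\|SM(1-P)\|_F$ for $B_b$. Taking infima over the fixed factors, and multiplying over $b$, gives

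$$(1-\theta)\,\mathrm{err}_k(A;\pi)^2\le\mathrm{err}_k(B)^2\le(1+2\theta)\,\mathrm{err}_k(A;\pi)^2.$$

Together with Theorem 2, this shows that the estimate in Step 3 has the required accuracy. Buckets and signs are needed only for tuples that occur, so Step 2 costs $O(n)$ per entry. This proves (b).

For (c), the same comparison shows that each refit in Step 4 multiplies the squared error by at most $(1-\theta/q)^{-1}$. Hence

$$\|A-D^*\|^2\le\frac{(1+\theta)(1+2\theta)}{1-\theta}\,\mathrm{err}_k(A)^2\le(1+5\theta)\,\mathrm{err}_k(A)^2.$$

Since $D^*$ has $\pi$-rank at most $k$, inequality (1) gives

$$\mathrm{err}_k(D^*)^2\le7\theta\,\mathrm{err}_k(A)^2<\varepsilon^2\,\mathrm{err}_k(A)^2,$$

so $D'$ exists. Each refit solves $k\times k$ normal equations, whose right-hand sides come from one scan of the $\nu$ entries. The new factors vanish outside the at most $\nu$ tuples that occur. Thus Step 4 costs $\nu\cdot\mathrm{poly}(k/\varepsilon)$.

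For (a), note that $B$ is linear in $A$ but has $s^{q'}$ entries. We compress it with a matrix $\Phi$ having $p$ rows and independent $N(0,1/p)$ entries. The estimate is $\inf_{\mathrm{rank}(D)\le k}\|\Phi B-\Phi D\|$, approximated as in Step 3. If $\mathrm{err}_k(B)=0$, this is zero, as it should be.

Otherwise, let $\mathcal X$ be the set of tensors $(B-D)/\|B-D\|$ with $\mathrm{rank}(D)\le k$. The matrix deviation inequality [Vershynin 2018, Theorem 9.1.1] states that

$$\mathbf E\sup_{X\in\mathcal X}\bigl|\,\|\Phi X\|-\|X\|\,\bigr|=O\bigl(\gamma(\mathcal X)/\sqrt p\bigr),\qquad\gamma(\mathcal X)=\mathbf E\sup_{X\in\mathcal X}|\langle g,X\rangle|,$$

where $g$ is a standard Gaussian tensor. If $\gamma(\mathcal X)\le\mathrm{poly}(k,q,s)$, then some $p=\mathrm{poly}(k/\varepsilon)$ makes the supremum at most $\theta$ with probability $99/100$, which proves (a).

To bound $\gamma(\mathcal X)$, fix $D_0$ of rank at most $k$ with $\|B-D_0\|\le2\,\mathrm{err}_k(B)$. Each member of $\mathcal X$ is a multiple of $B-D_0$ of norm at most 2, plus a tensor of rank at most $2k$ and norm at most 3.

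Let $V$ have rank at most $2k$ and norm at most 1. For $b<q'$, let $U_b$ be an orthonormal basis for the column space of the unfolding of $V$ that separates its first $b$ modes, and let $U_0=1$. As in the tensor-train format [Oseledets 2011],

$$U_b=(U_{b-1}\otimes1)C_b,\qquad V=(U_{q'-1}\otimes1)C_{q'},$$

where each $C_b$ has operator norm at most 1 and size at most $2ks\times2k$. After padding with zeros, the tuples $(C_b)$ lie in a Euclidean ball of radius $\sqrt{2kq}$ and dimension at most $4k^2sq$. On tuples of contractions, $V$ is a $\sqrt q$-Lipschitz function of the tuple. Dudley's entropy bound [Vershynin 2018, Theorem 8.1.3] bounds the Gaussian width of the image by a constant times the product of the Lipschitz constant, the radius and the square root of the dimension. Thus $\gamma(\mathcal X)=O(k^{3/2}q^{3/2}s^{1/2})$. □

## 6. RELATED WORK

The closest result to Theorem 2 is in [Bao et al. 2026]. They use random colouring to show that a suitable partition into $O(\varepsilon^{-2})$ groups preserves the largest fidelity of a quantum state with a product state, up to an additive $\varepsilon$. For pure states, this is the additive statement for $k=1$. Their number of groups is much smaller than ours, and they also treat mixed states. Earlier, the product test of [Harrow and Montanaro 2013] determined the distance to rank one, up to a constant factor, from a random split into two groups. Theorem 2 holds for every rank and gives a factor $1+\varepsilon$.

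Several ingredients of the proof have precedents.

- Expansion about a product vector is used in [Harrow and Montanaro 2013; Bakshi et al. 2025]. The latter also uses a packing argument like the one in Lemma 6.
- The greedy decomposition of $T$ follows [Frieze and Kannan 1999; de la Vega et al. 2005].
- Working with the residual of an earlier approximation is the idea of adaptive sampling [Deshpande et al. 2006].

For matrices, small sketches that estimate the rank-$k$ error are given in [Andoni and Nguyen 2013; Li et al. 2024]. The relative-error algorithms for tensor rank in [Song et al. 2019; Mahankali et al. 2024] treat the order as a constant or a parameter. Sketching mode by mode and then embedding a second time appears in [Iwen et al. 2021], with sizes that grow with the order. Sections 4 and 5 use these established techniques, and Theorem 2 is what removes the order from the bounds.

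We leave two questions open. First, the exponent 400 has not been optimized. At least $1/\varepsilon$ groups are necessary, since the two modes of a matrix are merged with probability $1/q$, and we do not know whether $\mathrm{poly}(k)/\varepsilon$ groups suffice. Second, Theorem 1(c) locates a nearly optimal rank-$k$ tensor to within $\varepsilon\,\mathrm{err}_k(A)$ but does not list its $kn$ factors, and we do not know how to list them in the same time. Some superpolynomial dependence on $1/\varepsilon$ is to be expected, since best rank-one approximation is already NP-hard at order three [Hillar and Lim 2013].
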